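\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of linear complexity for\\
multi-marginal Sinkhorn iterations with $L^1$ cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sinkhorn iteration for optimal transport with $l$ marginals on $N$ nodes
contracts a tensor with $N^l$ entries. For the pairwise $L^1$ cost, Chen, Chen,
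Luo, Jin and Wu showed that $O(N)$ operations suffice, for any fixed $l$ on a
line and for $l=3$ on higher-dimensional meshes. Their argument splits the sum
according to the $l!$ orderings of the indices. We give a proof with no case
distinction: each entry of the contraction is an entry of one product of
matrices indexed by subsets of the marginals. The proof covers non-uniform
meshes and replaces the factorial dependence on $l$ by $(l+1)2^l$. The transport
cost, the log-domain version and the higher-dimensional case need no further
recurrences. We also show that linear complexity for $l\ge4$ in the plane, an
extension which those authors mention without proof, would allow $n\times n$
matrices to be multiplied in $O(n^2)$ operations.
\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MMOT) \cite{GS} asks for the cheapest coupling
of several probability distributions. It underlies Wasserstein barycenters
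\cite{AC} and the strong-interaction limit of density functional theory
\cite{BDG}. A standard way to solve it is to add an entropy term and run the
generalized Sinkhorn algorithm \cite{BCCNP}.

With $l$ marginals on $N$ nodes, a direct Sinkhorn iteration takes $O(N^l)$
operations. Faster methods exploit sparse interaction graphs or low rank
\cite{HRCK,AB,SK}. For two marginals and the $L^1$ cost, a forward and a backward
recursion give $O(N)$ operations, on uniform \cite{Liao} and non-uniform
\cite{FINOM} meshes. Chen, Chen, Luo, Jin and Wu \cite{CCLJW} reached the same
bound for more marginals, and theirs is the only earlier proof we know. They
remove the absolute values from the cost by dividing the indices into $l!$
regions, each with its own recurrences. For $l=3$ this takes fourteen auxiliary
sequences for the iteration and fourteen more for the transport cost. For general
$l$, one of the regions is worked out.

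In this paper we prove their result without ordering the indices. A gap between
neighbouring nodes with $s$ points on its left is crossed by $s(l-s)$ pairs of
points, whatever their order. A sweep along the mesh therefore only has to
remember \emph{which} points it has passed. This gives a single identity,
Lemma~\ref{lem:main}, from which the result follows.

The tools are classical. Summing a distance over gaps is the cut decomposition of
the line metric \cite{DL}, also familiar from the one-dimensional Coulomb gas
\cite{Lenard}. Replacing orderings by subsets goes back to Bellman \cite{Bellman}
and Held and Karp \cite{HK}; see \cite{KVY} for related computations of
permanents and order statistics. We also use the forward--backward procedure
\cite{Rabiner}, a factorization in the manner of Yates \cite{Yates}, forward
differentiation \cite{Wengert}, and the nesting of bilinear algorithms
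\cite{Strassen}. Our contribution is their application to this kernel, together
with the reduction in Proposition~\ref{prop:mm}. The proofs rely on no cited
result.

Section~\ref{sec:mmot} fixes notation and states the theorem.
Section~\ref{sec:line} proves it on the line for all $l$ at once.
Section~\ref{sec:gen} completes the proof in higher dimensions and explains the
obstacle to treating four or more marginals there. Section~\ref{sec:count}
compares operation counts, and Section~\ref{sec:end} concludes.

\section{The MMOT problem and the Sinkhorn iteration}\label{sec:mmot}

Let $X=X_1\times\dots\times X_d\subset\R^d$ be a mesh with nodes
$x_1,\dots,x_N$. Each $X_j$ is a finite set given in increasing order, with
arbitrary spacing. Let $\bu_1,\dots,\bu_l$ be probability vectors on $X$.
Marginals with different supports are placed on a common mesh and extended by
zero. For $\varepsilon>0$, the cost tensor $\cC$ and the kernel tensor $\cK$ have
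entries
\[
 c_{i_1\cdots i_l}=\sum_{1\le p<q\le l}\|x_{i_p}-x_{i_q}\|_1,
 \qquad K_{i_1\cdots i_l}=e^{-c_{i_1\cdots i_l}/\varepsilon}.
\]
The Sinkhorn algorithm \cite{BCCNP} seeks vectors $\bphi_p=(\phi_{p,i})\in\R^N$
such that the plan $K_{i_1\cdots i_l}\prod_p\phi_{p,i_p}$ has marginals
$\bu_1,\dots,\bu_l$. It uses two tensor-vector products $\bJ,\hat\bJ\in\R^N$:
\begin{align}
 J_k&=\sum_{i_1,\dots,i_{l-1}=1}^N
      K_{i_1\cdots i_{l-1}k}\prod_{p=1}^{l-1}\phi_{p,i_p},\label{eq:J}\\
 \hat J_k&=\sum_{i_1,\dots,i_{l-1}=1}^N
      c_{i_1\cdots i_{l-1}k}\,K_{i_1\cdots i_{l-1}k}
      \prod_{p=1}^{l-1}\phi_{p,i_p}.\label{eq:Jhat}
\end{align}
The update of the last vector is the entrywise quotient
$\bphi_l\leftarrow\bu_l\oslash\bJ$. Since $\cK$ is symmetric, the other updates
and the marginal errors are obtained from \eqref{eq:J} by permuting the vectors.
The transport cost returned at the end is $\langle\bphi_l,\hat\bJ\rangle$.

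The result of \cite{CCLJW} is that these products have linear complexity. We
prove it in the following form. An operation is an addition or a multiplication
of real numbers. The algorithms also use $O(lN)$ constants $e^{-r/\varepsilon}$
and $re^{-r/\varepsilon}$, where $r$ is an integer multiple of a mesh spacing.
These are tabulated once.

\begin{theorem}\label{thm:main}
For arbitrary real input vectors, $\bJ$ can be computed exactly in at most
\begin{enumerate}
\item[(a)] $(l+1)2^lN$ operations if $d=1$ and $l\ge2$;
\item[(b)] $\frac15(22\cdot6^d-17)N$ operations if $l=3$ and $d\ge1$.
\end{enumerate}
In both cases $\hat\bJ$ takes at most four times the stated number. Hence, for
fixed $l$ and $d$ as in (a) or (b), a Sinkhorn iteration and the transport cost
each take $O(N)$ operations. This remains true in the log domain, with $\exp$,
$\ln$ and comparisons counted as operations.
\end{theorem}

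\section{A linear-complexity algorithm on the line}\label{sec:line}

Let $x_1<\dots<x_N$, and put $h_t=x_{t+1}-x_t$ and
$\lambda_t=e^{-h_t/\varepsilon}$. The distance between two nodes is the sum of
the gaps $h_t$ that separate them. If $s_t$ of the indices $i_1,\dots,i_l$ are at
most $t$, then gap $t$ separates $s_t(l-s_t)$ pairs. Therefore
\begin{equation}\label{eq:cut}
 K_{i_1\cdots i_l}=\prod_{t=1}^{N-1}\lambda_t^{\,s_t(l-s_t)},
 \qquad s_t=\#\{p:\ i_p\le t\}.
\end{equation}

\subsection{Fast product with $\cK$}

Let $A=\{1,\dots,l-1\}$. We use matrices whose rows and columns are indexed by
the subsets $S\subseteq A$, and write $e_S$ for the unit column vectors. Let
$U_p$ have entry $1$ at $(S,S\cup\{p\})$ for each $S\not\ni p$, and $0$
elsewhere. Define
\[
 E_t=\prod_{p\in A}(I+\phi_{p,t}U_p),\qquad
 D_t=\operatorname{diag}\bigl(\lambda_t^{|S|(l-|S|)}\bigr),\qquad
 D'_t=\operatorname{diag}\bigl(\lambda_t^{(|S|+1)(l-|S|-1)}\bigr).
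\]
The $p$-th factor of $E_t$ either keeps a set or adds $p$ to it with weight
$\phi_{p,t}$. So $E_t(S,S')=\prod_{p\in S'\setminus S}\phi_{p,t}$ if
$S\subseteq S'$, and $E_t(S,S')=0$ otherwise.

\begin{lemma}\label{lem:main}
For $1\le k\le N$,
\[
 J_k=\underbrace{e_\emptyset^{\top}E_1\,(D_1E_2)\cdots(D_{k-1}E_k)}_{F_k}\;
     \underbrace{(D'_kE_{k+1})\cdots(D'_{N-1}E_N)\,e_A}_{G_k}.
\]
\end{lemma}

\begin{proof}
Multiplied out, the right side is a sum over the chains
$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_N=A$. In the term of a
chain, $E_t$ contributes its entry at $(S_{t-1},S_t)$, and $D_t$ or $D'_t$
contributes its diagonal entry at $S_t$. The chains correspond bijectively to the
tuples $(i_1,\dots,i_{l-1})$ by $S_t=\{p\in A: i_p\le t\}$. Since
$S_t\setminus S_{t-1}=\{p\in A:i_p=t\}$, the entries of the $E_t$ multiply to
$\prod_{p\in A}\phi_{p,i_p}$. With $i_l=k$, we have $s_t=|S_t|$ for $t<k$ and
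$s_t=|S_t|+1$ for $t\ge k$. By \eqref{eq:cut}, the diagonal entries multiply to
$K_{i_1\cdots i_{l-1}k}$. The sum is thus \eqref{eq:J}.
\end{proof}

All the rows $F_k$ and columns $G_k$ are obtained in one sweep each:
\begin{equation}\label{eq:sweep}
 F_1=e_\emptyset^\top E_1,\quad F_{k+1}=F_kD_kE_{k+1};\qquad
 G_N=e_A,\quad G_k=D'_kE_{k+1}G_{k+1}.
\end{equation}
A step applies one diagonal matrix and $l-1$ factors $I+\phi_{p,t}U_p$ to a
vector of length $2^{l-1}$. Each of these $l$ matrices costs $2^{l-1}$
operations, because $U_p$ has $2^{l-2}$ nonzero entries. The inner product
$F_kG_k$ costs fewer than $2^l$. The total is at most $(l+1)2^lN$, which proves
Theorem~\ref{thm:main}(a).

\subsection{Fast product with $\cC\odot\cK$}\label{sec:cost}

Hold the input vectors fixed, and for any quantity $y$ put
$\hat y=\varepsilon^2\,\partial y/\partial\varepsilon$. This sends
$e^{-r/\varepsilon}$ to $re^{-r/\varepsilon}$, so it sends \eqref{eq:J} to
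\eqref{eq:Jhat}. To compute $\hat\bJ$, run the computation of $\bJ$ on pairs
$(y,\hat y)$, using the rules
\[
 (y,\hat y)+(z,\hat z)=(y+z,\ \hat y+\hat z),\qquad
 (y,\hat y)(z,\hat z)=(yz,\ \hat yz+y\hat z).
\]
The inputs become $(\phi_{p,t},0)$ and the constants become
$(e^{-r/\varepsilon},re^{-r/\varepsilon})$. Each operation is replaced by at most
four, as the theorem claims.

\subsection{Implementation}\label{sec:log}

Algorithm~\ref{alg} records \eqref{eq:sweep}. A Sinkhorn iteration calls it once
for each marginal.

\begin{algorithm}[ht]
\caption{Tensor-vector product on the line}\label{alg}
\begin{algorithmic}[1]
\State $F_1\gets e_\emptyset^\top E_1$, \ $G_N\gets e_A$
   \Comment{each $E_t$ is applied factor by factor}
\For{$k=1,\dots,N-1$} $F_{k+1}\gets(F_kD_k)E_{k+1}$ \EndFor
\For{$k=N-1,\dots,1$} $G_k\gets D'_k(E_{k+1}G_{k+1})$ \EndFor
\State \Return $(F_1G_1,\dots,F_NG_N)$
\end{algorithmic}
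\end{algorithm}

Sinkhorn vectors are nonnegative, and neither product uses a subtraction. We may
therefore store every number by its logarithm, with $\ln0=-\infty$. A
multiplication becomes $y+z$. An addition becomes
$\max(y,z)+\ln(1+e^{-|y-z|})$, with $-\infty$ as neutral element. The cost grows
by a constant factor, and these rules never exponentiate a positive number. The
stabilized iteration in \cite{CCLJW} uses the rescaled kernel
$e^{(\alpha_{1,i_1}+\dots+\alpha_{l,i_l})/\varepsilon}K_{i_1\cdots i_l}$. For
this kernel, take $\ln\phi_{p,i}+\alpha_{p,i}/\varepsilon$ as inputs and add
$\alpha_{l,k}/\varepsilon$ to the $k$-th logarithmic output.

\section{Generalizations}\label{sec:gen}

\subsection{Three marginals in higher dimensions}

We first write out \eqref{eq:sweep} for $l=3$ on the line, calling the two inputs
$\bphi$ and $\bpsi$. Put $\mu_t=\lambda_t^2$ and order the subsets as
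$\emptyset,\{1\},\{2\},\{1,2\}$. Then
\[
 E_t=\begin{pmatrix}1&\phi_t&\psi_t&\phi_t\psi_t\\0&1&0&\psi_t\\
                    0&0&1&\phi_t\\0&0&0&1\end{pmatrix},\qquad
 \begin{aligned}
 D_t&=\operatorname{diag}(1,\mu_t,\mu_t,\mu_t),\\
 D'_t&=\operatorname{diag}(\mu_t,\mu_t,\mu_t,1).
 \end{aligned}
\]
Write $F_k=(1,a_k,b_k,f_k)$ and $G_k=(f'_k,b'_k,a'_k,1)^\top$, and mark by $*$
each multiplication in which both factors depend on the inputs. We get
\begin{equation}\label{eq:three}
\begin{gathered}
\begin{aligned}
 a_{k+1}&=\mu_ka_k+\phi_{k+1}, &\qquad a'_k&=\mu_k(a'_{k+1}+\phi_{k+1}),\\
 b_{k+1}&=\mu_kb_k+\psi_{k+1}, & b'_k&=\mu_k(b'_{k+1}+\psi_{k+1}),
\end{aligned}\\
\begin{aligned}
 f_{k+1}&=\mu_k(f_k+a_k*\psi_{k+1})+\phi_{k+1}*b_{k+1},\\
 f'_k&=\mu_k(f'_{k+1}+a'_{k+1}*\psi_{k+1})+\phi_{k+1}*b'_k,\\
 J_k&=f_k+a_k*b'_k+a'_k*b_k+f'_k.
\end{aligned}
\end{gathered}
\end{equation}
Here $(a_1,b_1,f_1)=(\phi_1,\psi_1,\phi_1*\psi_1)$, and the primed sequences
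vanish at the last node. Each node costs at most $6$ products $*$ and $17$ other
operations.

In each product $*$, the left factor is a linear combination of the $\phi_i$ and
the right factor is a linear combination of the $\psi_j$. The products are then
only added and multiplied by constants. So \eqref{eq:three} makes sense for
vectors $\phi_i,\psi_j$ and any bilinear map $*$. Expanding by bilinearity gives
$J_k=\sum_{i,j}\kappa_{ijk}\,\phi_i*\psi_j$, with coefficients that do not depend
on the choice of $*$. By the scalar case, $\kappa_{ijk}$ is the one-dimensional
kernel.

Now let $X=X'\times X_d$, where $X'$ has $N'$ nodes and $X_d$ has $M$ nodes. Cut
the inputs and the output into slices $\bphi_i,\bpsi_j,\bJ_k\in\R^{N'}$ according
to the last coordinate, and let $*$ be the bilinear map \eqref{eq:J} of the mesh
$X'$. The cost is a sum over coordinates, so the kernel of $X$ is the product of
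the kernel of $X'$ and the kernel $\kappa$ of $X_d$. That is,
\[
 \bJ_k=\sum_{i,j=1}^M\kappa_{ijk}\,\bphi_i*\bpsi_j .
\]
Hence \eqref{eq:three}, run on the slices, computes $\bJ$. If $*$ costs at most
$C_{d-1}N'$ operations, the total is at most $M(6C_{d-1}+17)N'=C_dN$, where
$C_d=6C_{d-1}+17$. For $d=0$ the product is one multiplication, so $C_0=1$ and
$C_d=\frac15(22\cdot6^d-17)$. This proves (b).

This computation again consists of additions and multiplications of the inputs
and of constants $e^{-r/\varepsilon}$. Subsections~\ref{sec:cost}
and~\ref{sec:log} apply to it unchanged, and the proof of
Theorem~\ref{thm:main} is complete. \qed

\subsection{Four or more marginals in higher dimensions}

Theorem~\ref{thm:main} covers every case for which \cite{CCLJW} gives an
argument. A sentence at the start of Subsection~4.2 of that paper also asserts
that the $l$-marginal method carries over to higher dimensions. We do not prove
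linear complexity for $l\ge4$ and $d\ge2$. The next proposition shows that it
would settle the complexity of matrix multiplication, for which the best exponent
we know of is $9/4$ \cite{OpenAI,DLSW}. It is not needed for
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:mm}
Fix $l\ge4$, and let $n\ge2$ and $h,\varepsilon>0$. Suppose that $\bJ$ can be
computed exactly for positive inputs on the mesh $h\{-n,\dots,n\}^2$ in $\tau$
operations. Then two real $n\times n$ matrices can be multiplied in
$O(\tau+n^2)$ operations. In particular, $\tau=O(N)$ would give $O(n^2)$.
\end{proposition}

\begin{proof}
Every real vector is a difference of two positive ones. By multilinearity,
$2^{l-1}$ calls therefore give $\bJ$ for arbitrary inputs.

In units of $h$, place the first three points and the output point at
\[
 (r_1,s_1),\quad(-r_2,s_2),\quad(-r_3,-s_3),\quad(r_4,-s_4),
 \qquad 1\le r_p,s_p\le n,
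\]
and place the other $l-4$ points at the origin. In each coordinate, each of the
four points shares its sign with exactly one other point. The cost is thus $h$
times
\[
 |r_4-r_1|+|s_1-s_2|+|r_2-r_3|+|s_3-s_4|+(l-2)\sum_{p=1}^4(r_p+s_p).
\]
Put $\lambda=e^{-h/\varepsilon}$ and $H=(\lambda^{|r-s|})_{r,s=1}^n$. Given
$n\times n$ matrices $Y_1,Y_2,Y_3$, let $\bphi_p$ for $p\le3$ equal
$\lambda^{-(l-2)(r_p+s_p)}Y_p(r_p,s_p)$ on the open quadrant of the $p$-th point
and $0$ elsewhere. Let the other inputs be the indicator of the origin. Then
\eqref{eq:J} reads
\[
 \lambda^{-(l-2)(r_4+s_4)}J_{(r_4,-s_4)}
   =\bigl(HY_1HY_2^\top HY_3H\bigr)(r_4,s_4).
\]
For $Y_1=H^{-1}P$, $Y_2=H^{-2}$ and $Y_3=QH^{-1}$, the matrix on the right is
$PQ$. Direct multiplication shows that $(1-\lambda^2)H^{-1}$ is tridiagonal, with
diagonal $(1,1+\lambda^2,\dots,1+\lambda^2,1)$ and adjacent entries $-\lambda$.
So forming the inputs and rescaling the output take $O(n^2)$ operations.
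\end{proof}

For fixed $l\ge4$ and $d$, Theorem~\ref{thm:main}(b) still lowers the cost of
$\bJ$ to $O(N^{l-2})$, counting exponentials as operations. Indeed, once
$i_3,\dots,i_{l-1}$ are fixed, the kernel is a constant times
$w_{i_1}w_{i_2}w_k$ times the three-marginal kernel, where
$w_i=\exp(-\sum_{p=3}^{l-1}\|x_i-x_{i_p}\|_1/\varepsilon)$. Each of the $N^{l-3}$
choices then costs $O(N)$.

\section{Operation counts}\label{sec:count}

In exact arithmetic, both our method and that of \cite{CCLJW} reproduce the
iterates of the direct Sinkhorn algorithm. Table~\ref{tab} compares the bounds
proved above with the counts reported in \cite{CCLJW}. We have not run timing
experiments.

\begin{table}[ht]
\centering
\caption{The two methods on the line.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Chen et al.\ \cite{CCLJW} & This paper\\
\midrule
Regions of summation & $l!$ & $1$\\
Auxiliary sequences for $\bJ$, $l=3$ & $14$ & $6$\\
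Operations for $\bJ$, $l=3$ & $38N$ & $\le23N$\\
Operations for $\hat\bJ$, $l=3$ & $126N$ & $\le92N$\\
Operations for $\bJ$, general $l$ & $O(lN)$ per region
   & $\le(l+1)2^lN$ in all\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

The kernel of the pairwise $L^1$ cost on a line is a product over the gaps of the
mesh, so its contraction with vectors is a product of matrices of order
$2^{l-1}$. Two sweeps evaluate it in linear time. Differentiating them gives the
transport cost, taking logarithms gives the stabilized version, and nesting them
handles three marginals in any dimension. With four or more marginals in the
plane, exact evaluation is at least as hard as matrix multiplication.

\begin{thebibliography}{99}\small

\bibitem{AC} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein
space}, SIAM J. Math. Anal., 43 (2011), pp.~904--924.

\bibitem{AB} J.~M. Altschuler and E.~Boix-Adser\`a, \emph{Polynomial-time
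algorithms for multimarginal optimal transport problems with structure},
arXiv:2008.03006.

\bibitem{Bellman} R.~Bellman, \emph{Dynamic programming treatment of the
travelling salesman problem}, J. ACM, 9 (1962), pp.~61--63.

\bibitem{BCCNP} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna and G.~Peyr\'e,
\emph{Iterative Bregman projections for regularized transportation problems},
SIAM J. Sci. Comput., 37 (2015), pp.~A1111--A1138.

\bibitem{BDG} G.~Buttazzo, L.~De Pascale and P.~Gori-Giorgi,
\emph{Optimal-transport formulation of electronic density-functional theory},
Phys. Rev. A, 85 (2012), 062502.

\bibitem{CCLJW} C.~Chen, J.~Chen, B.~Luo, S.~Jin and H.~Wu, \emph{A numerical
algorithm with linear complexity for multi-marginal optimal transport with $L^1$
cost}, arXiv:2405.19246.

\bibitem{FINOM} Q.~Cheng, Q.~Liao, H.~Wu and S.~Yang, \emph{FINOM: Fast Sinkhorn
on non-uniform meshes}, arXiv:2605.26659.

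\bibitem{DL} M.~Deza and M.~Laurent, \emph{Geometry of Cuts and Metrics},
Springer, 1997.

\bibitem{DLSW} M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe and M.~Walter,
\emph{Tensor value and the $9/4$ bound for matrix multiplication},
arXiv:2611.09716.

\bibitem{GS} W.~Gangbo and A.~\'Swi\k{e}ch, \emph{Optimal maps for the
multidimensional Monge--Kantorovich problem}, Comm. Pure Appl. Math., 51 (1998),
pp.~23--45.

\bibitem{HRCK} I.~Haasler, A.~Ringh, Y.~Chen and J.~Karlsson,
\emph{Multi-marginal optimal transport with a tree-structured cost and the
Schr\"odinger bridge problem}, arXiv:2004.06909.

\bibitem{HK} M.~Held and R.~M. Karp, \emph{A dynamic programming approach to
sequencing problems}, J. Soc. Indust. Appl. Math., 10 (1962), pp.~196--210.

\bibitem{KVY} H.~M. Kiah, A.~Vardy and H.~Yao, \emph{Computing permanents on a
trellis}, arXiv:2107.07377.

\bibitem{Lenard} A.~Lenard, \emph{Exact statistical mechanics of a
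one-dimensional system with Coulomb forces}, J. Math. Phys., 2 (1961),
pp.~682--693.

\bibitem{Liao} Q.~Liao, J.~Chen, Z.~Wang, B.~Bai, S.~Jin and H.~Wu, \emph{Fast
Sinkhorn I: An $O(N)$ algorithm for the Wasserstein-1 metric}, Commun. Math.
Sci., 20 (2022).

\bibitem{OpenAI} OpenAI, \emph{An upper bound of $9/4$ for the matrix
multiplication exponent}, preprint, github.com/openai/math, 2026.

\bibitem{Rabiner} L.~R. Rabiner, \emph{A tutorial on hidden Markov models and
selected applications in speech recognition}, Proc. IEEE, 77 (1989),
pp.~257--286.

\bibitem{Strassen} V.~Strassen, \emph{Gaussian elimination is not optimal},
Numer. Math., 13 (1969), pp.~354--356.

\bibitem{SK} C.~Str\"ossner and D.~Kressner, \emph{Low-rank tensor approximations
for solving multi-marginal optimal transport problems}, arXiv:2202.07340.

\bibitem{Wengert} R.~E. Wengert, \emph{A simple automatic derivative evaluation
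program}, Comm. ACM, 7 (1964), pp.~463--464.

\bibitem{Yates} F.~Yates, \emph{The Design and Analysis of Factorial
Experiments}, Imperial Bureau of Soil Science, Harpenden, 1937.

\end{thebibliography}
\end{document}
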